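# Strong Bellman Calibration with Fewer Transitions than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A value predictor is *strongly Bellman calibrated* if the states that receive a given prediction earn that discounted return on average. Existing post-hoc methods guarantee only one-step consistency, and the strong property has been regarded as typically no easier than learning the value function. We determine its cost. Suppose that the state distribution is stationary and that the value function is linear in $d$ features with known covariance. Bellman completeness is not assumed. For a predictor with $B$ bins and a sample of $n$ one-step transitions, with $n$ polynomially between $B$ and $d$, the minimax error of strong recalibration is asymptotically of order

$$\gamma^{H},\qquad H=\frac{\log(d/B)}{\log(d/n)},$$

with absolute constants for every discount factor $\gamma\ge1/2$. Any fixed accuracy is therefore attainable from polynomially fewer transitions than parameters, although the value function cannot be estimated from so few. The method runs in polynomial time and preserves the accuracy of the original predictor. A polynomial saving remains when the covariance is unknown but well conditioned. We also show that no procedure avoids this barrier without flattening its predictions, and that no saving is possible for general nonlinear classes. For finite MDPs with known design and general off-policy coverage, we give the minimax rate at every sample size, up to logarithms.

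## 1 Introduction

A value function is often used as a forecast. A hospital quotes the expected long-term outcome of a treatment rule, and a subscription service budgets against predicted lifetime revenue. The user of such a forecast expects it to be right on average. In offline reinforcement learning (RL), this must often be arranged from one-step transitions, without observing any return.

Van der Laan and Kallus (2025) introduced *Bellman calibration*, which requires $V(S)=E_\pi[R+\gamma V(S')\mid V(S)]$. They attain it by one-dimensional post-processing, at rates that do not depend on the state space. The target in this equation contains the predictor itself, so a predictor can satisfy it and still misstate returns. In an appendix, they define the stronger property

$$V(S)=E[v_0(S)\mid V(S)],$$

where $v_0$ is the true value function. They set it aside because its target is typically no easier to estimate than $v_0$.

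We show that the cost of strong calibration lies strictly between the costs of these two tasks (Table 1). Calibrating the first $k$ rewards takes about $B^{1/k}d^{1-1/k}$ transitions. This is the cost of histogram calibration at $k=1$, and it approaches the cost of value estimation as $k$ grows.

**Table 1.** Transitions needed for a small fixed error $\epsilon$, omitting logarithms and factors that depend on $\epsilon$ and $\gamma$.

| Goal | Value class | Transitions |
|---|---|---|
| Bellman calibration | Unrestricted | $B$ |
| Strong calibration | Linear, $d$ whitened features | $B^{1/k}d^{1-1/k}$, with $k=\frac{\log(1/\epsilon)+O(1)}{\log(1/\gamma)}$ |
| Value estimation | Linear, $d$ whitened features | $d$ |
| Strong calibration | General finite class $\mathcal F$ | At least $\log\lvert\mathcal F\rvert$ |

**Contributions.**

1. We introduce **masked Bellman iteration**, which attains strong calibration from polynomially fewer transitions than features. It needs neither Bellman completeness nor feature moments beyond the second (Theorems 1 and 2).
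2. We prove a **matching lower bound**, with constants that do not depend on the horizon (Theorem 3).
3. We prove a **calibration–sharpness tradeoff** for procedures with arbitrary outputs. We also show that the saving fails for general value classes (Theorems 4 and 5).
4. We give the **minimax rate for finite MDPs** with known design, for all sample sizes and without stationarity (Theorem 6).

### 1.1 Related work

**Post-hoc calibration.** Our final step is histogram binning (Zadrozny and Elkan, 2001) applied to a Bellman target, as in van der Laan and Kallus (2025). The difference lies in the continuation value placed in that target. Later work calibrates occupancy ratios (van der Laan and Kallus, 2026) or calibrates along a learned error axis (Morimura, 2026). Both use one-step calibration criteria.

**Linear policy evaluation.** We use the standard contraction and drift properties of temporal-difference (TD) learning under stationarity (Tsitsiklis and Van Roy, 1997; Bhandari et al., 2018). Minimax results for value functions and policy values include Duan and Wang (2020) and Duan et al. (2021). Amortila et al. (2026) obtain a dimension-free leading term for a policy value, after a burn-in that may depend on the dimension. Our subject is the regime $n\ll d$.

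**Estimation with sublinear samples.** The closest methodological work is Kong and Valiant (2018). They estimate explained variance in regression from fewer samples than dimensions, using products of independent samples, and obtain exponents of the form $1-1/k$. Kong et al. (2020) treat contextual bandits. Related products appear in higher-order influence functions (Robins et al., 2008). The sublinear regression results impose higher-moment or Gaussian conditions on the covariates. Our masks, which use median amplification (Nemirovski and Yudin, 1983), make such conditions unnecessary. For treatment effects with $d$ covariate values and an unrestricted unknown design, the possible saving is only logarithmic (Zeng et al., 2024; Tan and Syrgkanis, 2026).

**Lower bounds.** Hiding long-run behavior in a large state space is a familiar device (Foster et al., 2022; Jia et al., 2024). The closest result is due to Mou et al. (2023). They show that the approximation factor of projected fixed-point methods is unavoidable when the ambient dimension exceeds order $n^2$. They also give a weaker bound for dimensions of order $n^{1+1/q}$. Our constructions use the same principle, that long paths are rarely observed. We obtain the sharp dependence on the discount, and we cover outputs that are required only to be calibrated.

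## 2 Strong Calibration for Value Functions

### 2.1 Setup and Notation

Consider an MDP with measurable state space $\mathcal S$, finitely many actions, and discount factor $\gamma\in(0,1)$. We observe $n\ge2$ independent transitions $(S,A,R,S')$, with $S\sim\rho$ and $A\sim b_0(\cdot\mid S)$. The pair $(\rho,b_0)$ is the *design*.

A known target policy $\pi$ has mean reward $r_\pi$, transition operator $P_\pi$, and Bellman operator $\mathcal T_\pi v=r_\pi+\gamma P_\pi v$. Its value function satisfies $v_0=\mathcal T_\pi v_0$. We scale rewards so that $|R|\le1-\gamma$, and hence $|v_0|\le1$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\rho)$, and $|\cdot|$ for the Euclidean norm. The letter $c$ denotes an absolute constant that may change between occurrences.

### 2.2 Calibration Without Loss of Accuracy

The strong calibration error of a predictor $V$ is

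$$\mathrm{SCal}(V):=\big\|V-E_\rho[v_0\mid V]\big\|.$$

A small error alone is of little use, since the constant $E_\rho v_0$ is strongly calibrated. Recalibration should also retain the information in the original predictor $\hat v$.

Fix $\hat v$ and partition $\mathcal S$ into at most $B$ bins according to its values. Let $\Pi_B$ denote conditional expectation given the bin. A *post-hoc procedure* uses the transitions to return a function $V$ that is constant on each bin. Jensen's inequality and orthogonality give

$$\mathrm{SCal}(V)\le\|V-\Pi_Bv_0\|,\qquad \|V-v_0\|^2=\|\Pi_Bv_0-v_0\|^2+\|V-\Pi_Bv_0\|^2.$$

Thus the single quantity

$$\mathrm{Risk}(V):=E\|V-\Pi_Bv_0\|^2$$

bounds the mean squared calibration error, and it equals the excess error over the best binwise predictor.

For example, take $\hat v\in[-1,1]$ and equal-width bins. Then

$$\|V-v_0\|\le\|\hat v-v_0\|+1/B+\|V-\Pi_Bv_0\|.$$

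The coefficient of the original error is one. In the corresponding bound of van der Laan and Kallus (2025), it is at least $1/(1-\gamma)$.

## 3 Post-hoc Strong Calibration

This section uses two conditions.

**C1. Stationarity and overlap.** We have $\rho P_\pi=\rho$. The weight $w=\pi(A\mid S)/b_0(A\mid S)$ is known, and $\pi\le Cb_0$ for some $C\ge1$.

**C2. Features.** A known map $\phi:\mathcal S\to\mathbb R^p$ has second-moment matrix $\Sigma=E_\rho[\phi\phi^\top]\preceq I$, with $\operatorname{tr}\Sigma\le d$ and $d\ge B$.

The features need not be related to $\hat v$. On a finite state space, normalized state indicators satisfy C2 and span every value function.

### 3.1 Masked Bellman Iteration

The algorithm has a depth $k\ge1$ and parameters $\kappa,G,T_0\ge1$. Put $T_t^2=T_0^2G^t$. Let $J$ be the least odd integer that is at least $32\log(nd)$, and let $m=\lfloor n/(Jk^2)\rfloor$. Each occurrence of $\mathbb P_m$ denotes an average over a fresh batch of $m$ transitions.

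Let $\Omega_0=\{s:|\phi(s)|^2\le\kappa\}$. Given *masks* $\Omega_t\subseteq\Omega_0$, write $\phi_t=\phi\mathbf 1_{\Omega_t}$. A *run* starts at $\theta_0=0$, sets $g_t=\phi_t^\top\theta_t$, and repeats one of two updates:

$$\theta_{t+1}=\mathbb P_m\big[w\,\phi_0(S)\{R+\gamma g_t(S')\}\big],\tag{FVI}$$

$$\theta_{t+1}=\theta_t+\mathbb P_m\big[w\,\phi_t(S)\{R+\gamma g_t(S')-g_t(S)\}\big].\tag{TD}$$

Computing $\theta_t$ requires only the masks $\Omega_0,\dots,\Omega_{t-1}$.

**Algorithm 1 (Masked Bellman iteration).**

1. For $t=1,\dots,k-1$, perform $J$ independent runs up to $\theta_t$. Let $\tilde f_t$ be the pointwise median of the $J$ functions $\phi_0^\top\theta_t$. Set $\Omega_t=\{s\in\Omega_0:|\tilde f_t(s)|\le4T_t\}$.
2. Perform one further run up to $\theta_{k-1}$. Set $g=g_{k-1}$ for (FVI), and $g=k^{-1}\sum_{t<k}g_t$ for (TD).
3. On a fresh batch, average $w\{R+\gamma g(S')\}$ within each bin of $S$, assigning zero to empty bins. Clip the averages to $[-1,1]$ and return them as $V$.

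The algorithm uses at most $Jk^2$ batches and $O(nJp)$ arithmetic operations.

### 3.2 Whitened Features

Define the approximation error

$$\varepsilon_\phi:=\big\|v_0-\phi^\top E_\rho[\phi v_0]\big\|.$$

When $\Sigma=I$, this is the distance from $v_0$ to the span of the features. When $(1-\delta_0)I\preceq\Sigma\preceq I$, it exceeds that distance by at most $\delta_0$. Approximate whitening therefore suffices, and it requires only states, with no rewards or successors.

**Theorem 1 (Strong calibration error).** *Assume C1 and C2. For every $k\ge1$, Algorithm 1 with update (FVI) can be tuned so that*

$$\mathrm{Risk}(V)^{1/2}\le\gamma^k+\frac{\gamma\,\varepsilon_\phi}{1-\gamma}+c\sqrt{\frac{Ck^2\log(nd)}{(1-\gamma)^3}\cdot\frac{B^{1/k}d^{1-1/k}}{n}}.$$

The three terms come from finite iteration, approximation, and sampling. The approximation term concerns $v_0$ alone. No Bellman image of any other function has to lie near the feature span.

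**Proof idea.** Value estimation requires the covariance of $\theta_t$ to have small trace. Calibration uses only $B$ linear functionals, so a small operator norm is enough. We let that norm grow by a factor $G=(d/B)^{1/k}$ per step, while the mean iterate contracts toward $v_0$ by a factor $\gamma$. The final continuation value may be dominated by noise at each state, yet its bin averages are accurate.

The obstacle is that linear projection does not preserve boundedness. The mean iterate can develop spikes, which inflate the noise in the next step. The median runs locate spikes that rise above the current noise level, and the masks remove them. Because $v_0$ is bounded, removing a spike moves the mean closer to $v_0$. The masks are built from separate data, so the final run remains affine in $\theta_t$.

### 3.3 Unknown Covariance

The second update requires no whitening.

**Theorem 2 (Strong calibration with unknown covariance).** *Assume C1 and C2, and let $v_0=\phi^\top\theta_\star$. If*

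$$n\ge c\,Ck^8\log(nd)\,B^{1/k}d^{1-1/k},$$

*then Algorithm 1 with update (TD) can be tuned, without knowledge of $\rho$ or $\theta_\star$, so that*

$$\mathrm{Risk}(V)\le c\,\frac{1+|\theta_\star|^2}{(1-\gamma)k}.$$

If $\Sigma\succeq\lambda_{\min}I$, then $|\theta_\star|^2\le1/\lambda_{\min}$. For well-conditioned features, every fixed accuracy is again attained from polynomially fewer than $d$ transitions when $B$ is fixed.

## 4 Limits of Strong Calibration

### 4.1 The Minimax Rate

Consider all problems that satisfy C1 with a fixed $C$, have at most $B$ bins, and have $v_0$ in the span of at most $d$ features with $\Sigma=I$. Let $\mathcal R(n,d,B)$ be the minimax risk over post-hoc procedures that know the design, the features, and the bins.

**Theorem 3 (Minimax rate).** *Fix $\gamma\in[1/2,1)$ and $0\le\beta<\alpha<1$. Let $d\to\infty$, with $B\ge2$, $\log B/\log d\to\beta$, and $\log n/\log d\to\alpha$. Put $H=(1-\beta)/(1-\alpha)$. Then*

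$$2^{-14}\gamma^{2H}\le\liminf\mathcal R(n,d,B)\le\limsup\mathcal R(n,d,B)\le4\gamma^{2H}.$$

*The lower bound holds for finite MDPs with on-policy data and uniform $\rho$.*

**Discussion.** The number $H$ is the horizon that the data reveal. With $d$ equally likely states, a bin contains about $d/B$ starting points. A given path of length $k$ is fully sampled with probability about $(n/d)^k$. The longest observed path from a bin then has length about $H$. Theorem 1 reaches the same horizon on general state spaces, where no state need be observed twice.

Value estimation is impossible in this regime. Take $d$ equally likely absorbing states with independent rewards $\pm(1-\gamma)$. Every estimator then has mean squared error at least $1-n/d$.

For fixed $B$, Theorem 3 shows that error $\epsilon$ requires $n=d^{1-1/k+o(1)}$, with $k$ as in Table 1. Together with Theorem 2, it also gives the threshold for consistency when $|\theta_\star|$ is bounded by a fixed constant of at least one. Vanishing risk is attainable if and only if $n\ge d^{1-o(1)}$, whether or not $\Sigma$ is known.

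### 4.2 Arbitrary Outputs and Nonlinear Classes

Achieving calibration could be easier than estimating $\Pi_Bv_0$. A procedure might merge bins, randomize, or ignore $\hat v$. The next result covers all such procedures.

**Theorem 4 (Calibration–sharpness tradeoff).** *For all integers $k\ge2$ and $D\ge1$, there is a prior on MDPs with $2kD$ states, uniform stationary $\rho$, on-policy data, and two fixed bins, with the following properties.*

1. *The bins are informative: $E\operatorname{Var}_\rho(\Pi_Bv_0)\ge(1-\gamma)^2/4$.*
2. *Every procedure with an arbitrary output $V:\mathcal S\to[-1,1]$ satisfies*

$$E\,\mathrm{SCal}(V)^2\ge\frac{\gamma^{2k}}4\,E\operatorname{Var}_\rho(V)-\frac{9n}{D^{1-1/k}}.$$

*The expectations include the prior. The output may also use independent randomness at prediction time.*

Taking $k=2$ and $D\to\infty$ shows that a strong guarantee independent of the state space forces nearly constant predictions on these problems. Some weakening of the criterion, such as that of van der Laan and Kallus (2025), is therefore necessary for guarantees of their kind.

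Randomization does trade sharpness for calibration linearly. Given a post-hoc output $V$, keep the state's bin with probability $u$, and otherwise draw a bin according to its $\rho$-mass. For the resulting bin $b$, predict $uV_b+(1-u)\bar V$, where $\bar V$ is the sample mean of $wR/(1-\gamma)$ clipped to $[-1,1]$. The mean of $v_0$ given $b$ is $u(\Pi_Bv_0)_b+(1-u)E_\rho v_0$. Under C1, the root mean squared calibration error is thus at most $u\,\mathrm{Risk}(V)^{1/2}+\sqrt{C/n}$. The standard deviation of the predictions is multiplied by $u$.

The saving in Theorem 1 depends on linear structure.

**Theorem 5 (No saving for general classes).** *For every $n$, there is a family of at most $2^{2n+3}$ MDPs, with a common uniform stationary distribution, on-policy data, and two fixed bins, on which every post-hoc procedure has worst-case risk at least $(1-\gamma)^2\gamma^4/16$.*

Knowing only that $v_0$ belongs to a finite class $\mathcal F$ can thus leave a cost of order $\log|\mathcal F|$, the usual cost of learning over that class.

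### 4.3 Finite MDPs Under General Coverage

For finite MDPs, stationarity can be replaced by ordinary concentrability.

**C3. Finite support and coverage.** At most $N$ pairs $(s,a)$ have $\pi(a\mid s)>0$. The distribution $\mu=\rho\times b_0$ is known. Under $\pi$ with $S_0\sim\rho$, the law of $(S_t,A_t)$ is at most $C\mu$ for every $t\ge0$.

**Theorem 6 (Minimax rate for finite MDPs).** *Let $3\le B\le N$ and $C\ge1$, and define*

$$\Psi=\max_{k\ge1}\ \gamma^{2k}\min\Big\{1,\frac{C\,B^{1/k}N^{1-1/k}}{n}\Big\}.$$

*For every $n$, the minimax risk under C3 satisfies*

$$c_\gamma\Psi\le\inf_V\sup\mathrm{Risk}(V)\le c'_\gamma\,\Psi\log^{5/2}(eN/B),$$

*where the positive constants depend only on $\gamma$.*

At $B=N$, this is the value-estimation rate $\min\{1,CN/n\}$. For $n\ge CN$, optimizing over $k$ shows that $\Psi$ is within a factor $\gamma^2$ of

$$\frac{CN}{n}\exp\Big\{-\sqrt{8\log(1/\gamma)\log(N/B)}\Big\}.$$

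Even with more transitions than states, strong calibration is easier than value estimation by more than any power of $\log(N/B)$.

## 5 Conclusion

One-step transitions suffice to calibrate a predictor against true returns over a horizon of about $\log(d/B)/\log(d/n)$, and in general over no longer horizon. Three questions remain. Theorems 1 and 2 require stationarity and known policy weights, and we do not know how far these conditions can be weakened. We have not determined the optimal dependence on accuracy when the covariance is unknown. Theorem 6 also leaves a logarithmic gap.

## A Proofs of Theorems 1 and 2

### A.1 Additional notation

Define $\Phi_t:\mathbb R^p\to L^2(\rho)$ by $\Phi_tx=\phi_t^\top x$. Its adjoint is $\Phi_t^*h=E_\rho[\phi_th]$. Both have norm at most one by C2. The operator $P_\pi$ has norm at most one by stationarity and Jensen's inequality. Markov's inequality gives $\rho(\Omega_0^c)\le d/\kappa$. For $F\ge0$, C1 gives

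$$E[w^2F(S,S')]\le C\,E_\pi[F(S,S')],\tag{1}$$

and both $S$ and $S'$ have law $\rho$ on the right.

Means and covariances of a run are taken with the masks held fixed. Write

$$\bar\theta_t=E\theta_t,\qquad f_t=\Phi_0\bar\theta_t,\qquad \bar g_t=Eg_t=\mathbf 1_{\Omega_t}f_t,\qquad\bar g=Eg.$$

Set $(\lambda,T_0)=(\gamma,1)$ for (FVI), and $(\lambda,T_0)=(1,k^2)$ for (TD). Lemmas 2 and 3 assume

$$m\ge1,\qquad1\le\kappa\le nd,\qquad G\ge\max\{1,\ \lambda^2+154C\kappa/m\}.\tag{2}$$

### A.2 Technical lemmas

**Lemma 1 (Mean updates).** *For any masks, $E[\theta_{t+1}\mid\theta_t]=N_t\theta_t+q_t$, where $\|N_t\|_{\rm op}\le\lambda$ and $|q_t|\le1-\gamma$. For (TD),*

$$|N_tx|^2\le|x|^2-(1-\gamma^2)\|\Phi_tx\|^2.\tag{3}$$

*Moreover, $|\bar\theta_t|\le1$ for (FVI) and $|\bar\theta_t|\le t$ for (TD).*

*Proof.* For (FVI), $N_t=\gamma\Phi_0^*P_\pi\Phi_t$ and $q_t=\Phi_0^*r_\pi$. For (TD), $N_t=I-\Phi_t^*(I-\gamma P_\pi)\Phi_t$ and $q_t=\Phi_t^*r_\pi$. In the second case, put $h=\Phi_tx$. Then

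$$|N_tx|^2\le|x|^2-2\langle h,h-\gamma P_\pi h\rangle+\|h-\gamma P_\pi h\|^2=|x|^2-\|h\|^2+\gamma^2\|P_\pi h\|^2.$$

This proves (3). The bounds on $\bar\theta_t$ follow by induction. ∎

Call the masks *good at $t$* if the following two properties hold.

- **(a)** $\operatorname{Cov}(\theta_t)\preceq(T_t^2/\kappa)I$.
- **(b)** There is a set $Z_t$ with $\rho(Z_t)\le\kappa^{-2}$ such that $|f_t|\le6T_t$ on $\Omega_t\setminus Z_t$, and $|f_t|>2T_t$ on $\Omega_0\setminus(\Omega_t\cup Z_t)$.

For $t<k$, Lemma 1 gives $|\bar\theta_t|\le T_t$, so $f_t^2\le\kappa T_t^2$ everywhere. Property (a) bounds the variance of $g_t(s)$ by $T_t^2$. Hence goodness at $t$ implies

$$E\,g_t(s)^2\le T_t^2\{37+\kappa\mathbf 1_{Z_t}(s)\}\qquad\text{for all }s.\tag{4}$$

**Lemma 2 (Masks control the covariance).** *With probability at least $1-1/n$, the masks are good at every $t<k$.*

*Proof.* They are good at zero, with $Z_0=\emptyset$. Condition on the data used through the construction of $\Omega_t$, and suppose the masks are good at $t$.

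Let $W$ denote the expression in braces in either update. Since $(R+\gamma x)^2\le1+x^2$, we have $W^2\le2+2g_t(S')^2+2g_t(S)^2$. The transition is independent of $\theta_t$. By (4), averaging over $\theta_t$ bounds this expression by

$$T_t^2\{150+2\kappa\mathbf 1_{Z_t}(S)+2\kappa\mathbf 1_{Z_t}(S')\}.$$

For a unit vector $u$, we have $(u^\top\phi_t)^2\le(u^\top\phi_0)^2\le\kappa$ and $E_\rho(u^\top\phi_0)^2\le1$. Thus (1) gives

$$E\big[w^2(u^\top\phi_0(S))^2W^2\big]\le CT_t^2\{150+4\kappa^2\rho(Z_t)\}\le154\,CT_t^2.$$

By the law of total variance, Lemma 1, and (2),

$$\operatorname{Var}(u^\top\theta_{t+1})\le\frac{\lambda^2T_t^2}{\kappa}+\frac{154\,CT_t^2}{m}\le\frac{T_{t+1}^2}{\kappa}.$$

This is property (a) at $t+1$.

At a fixed state, Chebyshev's inequality now shows that each of the $J$ runs differs from $f_{t+1}$ by more than $2T_{t+1}$ with probability at most $1/4$. By Hoeffding's inequality, their median does so with probability at most $e^{-J/8}\le(nd)^{-4}$. Define

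$$Z_{t+1}=\{s:|\tilde f_{t+1}(s)-f_{t+1}(s)|>2T_{t+1}\}.$$

Fubini's theorem and Markov's inequality give

$$\Pr\{\rho(Z_{t+1})>\kappa^{-2}\}\le\kappa^2(nd)^{-4}\le n^{-2}.$$

Outside this event, the definition of $\Omega_{t+1}$ gives property (b). A union bound over at most $k\le n$ steps completes the proof. ∎

**Lemma 3 (Histogram step).** *Suppose that $\|\bar g-v_0\|\le\epsilon$ whenever the masks are good at every $t<k$. Then*

$$\mathrm{Risk}(V)^{1/2}\le\gamma\epsilon+4T_k\sqrt{B/\kappa}+2/\sqrt n.$$

*Proof.* The pointwise error is at most two, so the failure event in Lemma 2 contributes at most $2/\sqrt n$. Condition on good masks. Bins of mass below $1/\kappa$ contribute at most $2\sqrt{B/\kappa}$ to the root mean squared error.

On the remaining bins, clipping can only help. For the unclipped output $V^\circ$, write

$$V^\circ-\Pi_Bv_0=(V^\circ-\Pi_B\mathcal T_\pi g)+\gamma\Pi_BP_\pi(g-\bar g)+\gamma\Pi_BP_\pi(\bar g-v_0).$$

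The last term has norm at most $\gamma\epsilon$. Since $V^\circ$ is affine in $g$, Minkowski's inequality reduces the first two terms to the case $g=g_t$ with $t<k$.

For the second term, $\Pi_BP_\pi\Phi_t$ has rank at most $B$ and norm at most one. Property (a) therefore bounds its mean squared norm by $BT_t^2/\kappa$.

For the first term, let $Y=w\{R+\gamma g_t(S')\}$. Let bin $b$ have mass $\rho_b\ge1/\kappa$ and count $n_b$ in the last batch. Given $g_t$ and $n_b$, the mean squared error in this bin is at most $E[Y^2\mid b,g_t]/(n_b\vee1)$. This includes the case $n_b=0$. For a binomial count,

$$E\frac1{n_b\vee1}\le E\frac2{n_b+1}\le\frac2{m\rho_b}.$$

By (1) and (4),

$$E[Y^2\mid b]\le C\{1+37T_t^2+\kappa T_t^2\rho(Z_t)/\rho_b\}\le39\,CT_t^2.$$

After weighting by $\rho_b$, each bin contributes at most $78CT_t^2/m\le T_k^2/\kappa$. Summing over bins and applying Minkowski's inequality proves the claim. ∎

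### A.3 Proof of Theorem 1

Set

$$G=(d/B)^{1/k},\qquad\kappa=\frac{(1-\gamma)mG}{154\,C}.$$

If $m\ge1$, then $m\ge n/(2Jk^2)$, and so

$$\delta^2:=\frac d\kappa\le c\,\frac{Ck^2\log(nd)\,B^{1/k}d^{1-1/k}}{(1-\gamma)n}.\tag{5}$$

If $m=0$ or $\kappa<d$, the claimed bound exceeds one for a suitable $c$, and we return $V=0$. Otherwise (2) holds, because $\gamma^2+(1-\gamma)G\le G$. Also $T_k^2B/\kappa=\delta^2$.

It remains to bound the bias. The operator $\mathcal Kh=\phi^\top E_\rho[\phi h]$ has norm at most one, and $\Phi_0\Phi_0^*v_0=\mathbf 1_{\Omega_0}\mathcal K(\mathbf 1_{\Omega_0}v_0)$. Since $\|\mathbf 1_{\Omega_0^c}v_0\|\le\delta$,

$$\|\Phi_0\Phi_0^*v_0-v_0\|\le\varepsilon_\phi+2\delta.$$

The identity $f_{t+1}=\Phi_0\Phi_0^*\mathcal T_\pi\bar g_t$ then gives

$$\|f_{t+1}-v_0\|\le\gamma\|\bar g_t-v_0\|+\varepsilon_\phi+2\delta.$$

The functions $\bar g_t$ and $f_t$ differ only on $\Omega_0\setminus\Omega_t$, where $\bar g_t=0$. For good masks, $|f_t|>2$ on this set outside $Z_t$. There we have $|v_0|\le|f_t-v_0|$. Hence

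$$\|\bar g_t-v_0\|\le\|f_t-v_0\|+\rho(Z_t)^{1/2}\le\|f_t-v_0\|+\delta.$$

Starting from $\|\bar g_0-v_0\|\le1$, these two inequalities yield

$$\|\bar g_{k-1}-v_0\|\le\gamma^{k-1}+\frac{\varepsilon_\phi+3\delta}{1-\gamma}.$$

Lemma 3 and (5) give the theorem. ∎

### A.4 Proof of Theorem 2

Set $G=(ed/B)^{1/k}$ and $\kappa=4k^5d$. Since $G\ge e^{1/k}$, we have $G-1\ge G/(2k)$. The assumed sample size therefore implies (2). Also $T_k^2B/\kappa=e/(4k)\le1/k$.

Suppose the masks are good. Property (b), the bound $\|f_t\|\le k$, and Markov's inequality give

$$\rho(\Omega_t^c)\le\frac d\kappa+\frac1{\kappa^2}+\frac{k^2}{4T_t^2}\le\frac1{k^2}.$$

Put $x_t=\bar\theta_t-\theta_\star$. We have $r_\pi=(I-\gamma P_\pi)v_0$ and $\Phi_t\theta_\star=\mathbf 1_{\Omega_t}v_0$. Moreover, $\Phi_t^*$ annihilates functions supported on $\Omega_t^c$. Therefore

$$x_{t+1}=N_tx_t-\gamma\Phi_t^*P_\pi(\mathbf 1_{\Omega_t^c}v_0).$$

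The last term has norm at most $1/k$. Thus $|x_t|\le|\theta_\star|+t/k$, and (3) gives

$$|x_{t+1}|^2\le|x_t|^2-(1-\gamma^2)\|\Phi_tx_t\|^2+\frac2k\Big(|\theta_\star|+\frac tk\Big)+\frac1{k^2}.$$

Summing over $t<k$ yields

$$(1-\gamma^2)\sum_{t<k}\|\Phi_tx_t\|^2\le(|\theta_\star|+1)^2.$$

Finally, $\bar g_t-v_0=\Phi_tx_t-\mathbf 1_{\Omega_t^c}v_0$. Averaging and applying the Cauchy–Schwarz inequality gives

$$\|\bar g-v_0\|\le\frac{|\theta_\star|+1}{\sqrt{(1-\gamma^2)k}}+\frac1k.$$

Lemma 3 completes the proof. ∎

## B Proof of Theorem 3

**Upper bound.** For fixed $k$,

$$B^{1/k}d^{1-1/k}/n=d^{\,1-\alpha-(1-\beta)/k+o(1)}.$$

Take $k=\lceil H\rceil-1$, so that $1\le k<H$. The limiting exponent is negative, and Theorem 1 gives $\limsup\mathcal R\le\gamma^{2k}\le4\gamma^{2H}$.

All our lower bounds use the following consequence of the union bound over tuples of sample indices. If $k$ disjoint sets of observations each have probability $x$, then

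$$\Pr(\text{all }k\text{ sets are sampled})\le(nx)^k.\tag{6}$$

In each construction, $\hat v$ is a fixed function that takes a different value on each bin.

**Construction.** Let $h=\lceil1/(1-\gamma)\rceil$. For $\gamma\ge1/2$, we have $1/8\le\gamma^h\le1/e$. Let $k$ be the least multiple of $h$ that exceeds $H$. Set

$$L=k/h+2,\qquad M=\lfloor B/2\rfloor,\qquad D=\big\lfloor d/(MLh2^L)\big\rfloor.$$

There is one action. A state is a tuple $(j,i,t,y)$, consisting of

- a group $j\le M$ and a cycle $i\le D$;
- a position $t\in\{0,\dots,Lh-1\}$;
- a vector of sign registers $y\in\{\pm1\}^{\mathbb Z_L}$.

Call $(j,i,t)$ its *site* and $u(t)=\lfloor t/h\rfloor\in\mathbb Z_L$ its *block*. The state lies in bin $(j,y_{u(t)})$ and has reward $(1-\gamma)y_{u(t)+1}$.

A transition keeps $(j,i)$ fixed and advances $t$ by one modulo $Lh$. Each register $u\notin\{u(t),u(t)+1\}$ is multiplied by a sign $\omega_{j,i,t,u}$. The other two registers are unchanged, with one exception. At the last position of a block, register $u(t)+1$ is replaced by a fresh uniform sign.

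The uniform distribution is stationary for every choice of signs. There are at most $d$ states, so normalized indicators provide the required features.

In one traversal of a cycle, each register is multiplied by $(L-2)h=k$ signs. Draw independent uniform $\sigma_j\in\{\pm1\}$. Independently for each $(j,i,u)$, draw these $k$ signs uniformly subject to their product being $\sigma_j$.

**Bin means.** Start in bin $(j,+)$, in block $u$. Register $u$ equals $+1$ until that block ends. It is then multiplied by all $k$ of its signs, so it equals $\sigma_j$ when block $u-1$ begins. This takes at most $k+h$ steps. The next $h$ rewards all equal $(1-\gamma)\sigma_j$.

Every other reward is a signed multiple of another initial register or of a fresh sign. Such rewards have mean zero given the bin. The same argument applies to bin $(j,-)$. Thus the mean of $v_0$ in bin $(j,\pm)$ is $\pm\sigma_j\Delta$, for a deterministic number

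$$\Delta\ge\gamma^{k+h}(1-\gamma^h)\ge\gamma^{H+2h}/2\ge2^{-7}\gamma^H.$$

**Indistinguishability.** Let $\mathcal H_j$ be the event that, for every $(i,u)$, at least one of the $k$ sites that multiply register $u$ is unsampled. By (6),

$$\Pr(\mathcal H_j^c)\le DL\Big(\frac n{MDLh}\Big)^k=d^{\,1-\beta-k(1-\alpha)+o(1)}\to0,$$

because $k>H$.

Condition on the sampled sites, and suppose that $\mathcal H_j$ holds. Negate $\sigma_j$ and, for each $(i,u)$, the sign at the first such unsampled site. This involution preserves the prior and the likelihood of the data. Hence $\sigma_j$ is uniform given the data, and any estimate of either bin mean has posterior squared error at least $\Delta^2$.

Summing over bins gives Bayes risk at least $(1-o(1))\Delta^2$. ∎

## C Proofs of Theorems 4 and 5

### C.1 Signed cycles

The remaining lower bounds use a smaller construction. Its states are $(j,i,t,y)$, with $j\le M$, $i\le D$, $t\in\mathbb Z_k$, and $y\in\{\pm1\}$. The site is $(j,i,t)$ and the bin is $(j,y)$. These states are equally likely and have total mass $q$. If $q<1$, the remaining mass lies on an absorbing state with zero reward, which has its own bin.

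Draw independent uniform signs $\sigma_j$ and $\omega_{j,i,t}$, and put $\eta_{j,i}=\sigma_j\prod_t\omega_{j,i,t}$. The target policy always takes action 1, which gives

$$S'=(j,i,t+1,y\,\omega_{j,i,t}),\qquad R=\frac{1-\gamma}2\,y\,(1+\eta_{j,i}).$$

The behavior policy takes action 1 with probability $1/C$. Otherwise it takes an action that leaves the state unchanged and pays zero. The design does not depend on the signs, and it satisfies C1.

Call a site *seen* if it is sampled with action 1. Let $\mathcal H_j$ be the event that every cycle in group $j$ has an unseen site. This event is independent of all signs. Define

$$\zeta=\frac{1-\gamma}{2(1-\gamma^{2k})}\ge\frac{1-\gamma}2.$$

**Lemma 4 (Signed cycles).** *The construction has the following properties.*

1. *$E[v_0(j,i,t,y)\mid\sigma_j]=y\zeta(1+\sigma_j\gamma^k)$.*
2. *On $\mathcal H_j$, the sign $\sigma_j$ is uniform given the data.*
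3. *$\Pr(\mathcal H_j^c)\le D\{nq/(CkMD)\}^k$.*
4. *If $\Pr(\mathcal H_j)\ge1/2$ for all $j$, every post-hoc procedure has Bayes risk at least $q(1-\gamma)^2\gamma^{2k}/16$.*

*Proof.* After $\ell$ steps, the sign is $y_\ell=y\prod_{a<\ell}\omega_{j,i,t+a}$. Given $\sigma_j$, its mean is $y$ when $\ell$ is an even multiple of $k$, and zero otherwise. Similarly, $y_\ell\eta_{j,i}$ has mean $y\sigma_j$ when $\ell$ is an odd multiple of $k$, and zero otherwise. Summing the discounted rewards proves part 1.

A seen site reveals only $\omega_{j,i,t}$ and $\eta_{j,i}$. On $\mathcal H_j$, negate $\sigma_j$ and the sign at the first unseen site of each cycle in group $j$. This preserves the prior and every observation, which proves part 2. Part 3 follows from (6).

For part 4, let $\vartheta_j$ and $V_j$ be the true and estimated means in bin $(j,+)$. Parts 1 and 2 give

$$E[\sigma_j(\vartheta_j-V_j)\mid\mathcal H_j]=\zeta\gamma^k.$$

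Jensen's inequality gives $E(\vartheta_j-V_j)^2\ge\zeta^2\gamma^{2k}/2$. The bins $(j,+)$ have total mass $q/2$, and the claim follows. ∎

### C.2 Proof of Theorem 4

Take $M=q=C=1$, drop the group index, and regard $y$ as a function of the state. Since $v_0$ is odd in $y$, we have $\Pi_Bv_0=\langle y,v_0\rangle y$. Lemma 4 gives $E\langle y,v_0\rangle=\zeta$, which proves the first assertion.

Let $\tau=n/D^{1-1/k}$. We may assume $\tau\le1$. Then $\Pr(\mathcal H^c)\le\tau^k\le\tau$ and $n/D\le\tau$.

Let $U=V/\|V\|$, with $U=0$ if $\|V\|=0$. For a randomized predictor, norms and inner products also average over its prediction-time randomness. Define

$$\xi=v_0-y\zeta(1+\sigma\gamma^k),\qquad z=\zeta\langle U,y\rangle.$$

By part 1 of Lemma 4, $|\xi|\le2$. Since $U$ is a function of the predicted value and $\|U\|\le1$,

$$\mathrm{SCal}(V)\ge|\langle U,V-v_0\rangle|=\big|\,\|V\|-z(1+\sigma\gamma^k)-\langle U,\xi\rangle\big|.\tag{7}$$

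Condition on $\sigma$, the data, and the procedure's training randomness. The sampled cycles have total mass at most $n/D$, so they contribute at most $2\sqrt{n/D}$ in absolute value to $\langle U,\xi\rangle$.

On the unsampled cycles, the restrictions of $\xi$ are independent and centered. If $\mathbf 1_i$ indicates cycle $i$, their contribution has variance at most $\sum_i\|U\mathbf 1_i\|^2\cdot4/D\le4/D$. Therefore

$$E\langle U,\xi\rangle^2\le4(n+1)/D\le8\tau.$$

On $\mathcal H$, the sign $\sigma$ is uniform given the data and the training randomness, while $\|V\|$ and $z$ are fixed. The conditional mean of $\{\|V\|-z(1+\sigma\gamma^k)\}^2$ is then

$$(\|V\|-z)^2+\gamma^{2k}z^2\ge\tfrac12\gamma^{2k}\|V\|^2.$$

Combining these bounds with (7) and $\|V\|\le1$ gives

$$\tfrac12\gamma^{2k}\big(E\|V\|^2-\tau\big)\le2E\,\mathrm{SCal}(V)^2+16\tau.$$

The second assertion follows because $\operatorname{Var}_\rho(V)\le\|V\|^2$. ∎

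### C.3 Proof of Theorem 5

Take $k=2$ and $M=q=C=1$, and index the cycles by the nonzero vectors $i\in\mathbb F_2^{n+1}$. Replace the independent signs by

$$\omega_{i,t}=(-1)^{z_t\cdot i},\qquad t\in\{0,1\},$$

where $z_0,z_1\in\mathbb F_2^{n+1}$ and $\sigma$ are independent and uniform. There are at most $2^{2n+3}$ resulting MDPs. For each fixed $i$, the two signs remain independent and uniform, so part 1 of Lemma 4 still holds.

Let $(i_\ell,t_\ell)$, for $\ell\le n$, be the sampled sites. Now let $\mathcal H$ be the event that $i_1,\dots,i_n$ are linearly independent. It is independent of $(\sigma,z_0,z_1)$, and

$$\Pr(\mathcal H^c)\le\sum_{\ell=0}^{n-1}\frac{2^\ell-1}{2^{n+1}-1}\le\frac12.$$

On $\mathcal H$, choose vectors $z_0',z_1'$ with $z_t'\cdot i_\ell=\mathbf 1\{t\ne t_\ell\}$ for all $t$ and $\ell$. The map

$$(\sigma,z_0,z_1)\mapsto(-\sigma,\ z_0+z_0',\ z_1+z_1')$$

preserves the prior, every observed $\omega$, and every observed $\eta$. Thus part 2 of Lemma 4 also holds. The proof of part 4 applies unchanged and gives the bound $(1-\gamma)^2\gamma^4/16$. ∎

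## D Proof of Theorem 6

Write $\psi_k=\min\{1,CB^{1/k}N^{1-1/k}/n\}$ and $u_k=\gamma^{2k}\psi_k$, so that $\Psi=\max_ku_k$.

### D.1 Lower bound

First suppose that $2k+1\le N$. Use signed cycles with

$$M=\min\Big\{\Big\lfloor\frac{B-1}2\Big\rfloor,\Big\lfloor\frac{N-1}{2k}\Big\rfloor\Big\},\quad D=\Big\lfloor\frac{N-1}{2kM}\Big\rfloor,\quad q=\min\Big\{1,\frac{CkMD}{n(2D)^{1/k}}\Big\}.$$

There are at most $N$ states and $B$ bins. The target policy is deterministic, and C3 holds. Part 3 of Lemma 4 gives $\Pr(\mathcal H_j)\ge1/2$.

We have $kMD\ge(N-1)/4\ge N/6$. Also, either $M\ge B/4$ or $D=1$, and in both cases $D\le2N/B$. Hence $q\ge\psi_k/24$. Part 4 of Lemma 4 gives risk at least $(1-\gamma)^2u_k/384$.

If instead $N\le2k$, then $\psi_k\le2k\psi_1$, so $u_k\le2k\gamma^{2k-2}u_1$. The coefficient is bounded by a constant depending only on $\gamma$. Since $k=1$ falls under the first case, the lower bound follows.

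### D.2 Upper bound

For a bin $b$ of mass $\rho_b>0$, let $\vartheta_{b,k}=E_\pi[R_{k-1}\mid S_0\in b]$. The value of $\Pi_Bv_0$ on this bin is $\sum_{k\ge1}\gamma^{k-1}\vartheta_{b,k}$. We estimate each term separately, reusing the sample for different $k$.

**Estimator.** Fix $k\le n$ and form $k$ batches of size $m=\lfloor n/k\rfloor$. Set

$$G=(eN/B)^{1/k},\qquad\kappa=m(G-1)\ge mG/(2k).$$

Consider only pairs $x=(s,a)$ with $\pi(a\mid s)>0$, and call such a pair *rare* if $\mu(x)<1/\kappa$. For $j=1,\dots,k$, set $h_j=0$ on rare pairs. On the others, set

$$h_j(x)=\frac1{m\mu(x)}\sum_{i\in\text{batch }j}\mathbf 1\{(S_i,A_i)=x\}\,Y_{ij},$$

where $Y_{i1}=R_i$ and $Y_{ij}=\sum_a\pi(a\mid S_i')h_{j-1}(S_i',a)$ for $j\ge2$.

Let $\nu_{b,t}$ be the law of $(S_t,A_t)$ under $\pi$ given $S_0\in b$, restricted to paths that visit no rare pair through time $t$. It has mass at most one and satisfies $\rho_b\nu_{b,t}\le C\mu$. The measure $\nu_{b,0}$ is known, so we may define

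$$\hat\vartheta_{b,k}=\sum_x\nu_{b,0}(x)h_k(x).$$

**Bias.** Taking expectations one batch at a time shows that $E\hat\vartheta_{b,k}$ is the mean of $R_{k-1}$ restricted to paths that visit no rare pair through time $k-1$. Let $p_b$ be the probability of such a visit, given $S_0\in b$. The bias is at most $p_b$ in absolute value, and C3 gives

$$\sum_b\rho_bp_b^2\le\sum_b\rho_bp_b\le\frac{kCN}\kappa\le\frac{2k^2CN}{mG}.$$

**Variance.** Given the earlier batches, the second moment of $h_j(x)$ is at most $1+\kappa/m=G$ times the conditional second moment of $Y_{ij}$ at $x$. Induction and Jensen's inequality therefore give

$$E[Y_{ij}^2\mid(S_i,A_i)=x]\le G^{j-1},\qquad E\,h_j(x)^2\le G^j.$$

The conditional expectation of $\hat\vartheta_{b,k}$ given the first $j$ batches is $\sum_x\nu_{b,k-j}(x)h_j(x)$. Given the first $j-1$ batches, this is an average of $m$ independent terms. The $j$th martingale increment thus has second moment at most

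$$\frac{G^{j-1}}m\sum_{x\text{ not rare}}\frac{\nu_{b,k-j}(x)^2}{\mu(x)}\le\frac{CG^{j-1}}{m\rho_b}.$$

Summing over increments and bins gives

$$\sum_b\rho_b\operatorname{Var}(\hat\vartheta_{b,k})\le\frac{kCBG^{k-1}}m=\frac{ekCN}{mG}.$$

**Combining horizons.** Clip each estimate to $[-1,1]$. Since $m\ge n/(2k)$, the bias and variance bounds imply

$$\sum_b\rho_bE(\hat\vartheta_{b,k}-\vartheta_{b,k})^2\le10k^3\psi_k.$$

For $k>n$, the estimate zero satisfies the same bound, because $\psi_k\ge1/n$. Return $V=\sum_k\gamma^{k-1}\hat\vartheta_{b,k}$ on bin $b$. By Minkowski's inequality,

$$\mathrm{Risk}(V)^{1/2}\le\frac{\sqrt{10}}\gamma\sum_{k\ge1}k^{3/2}u_k^{1/2}.$$

Let $k_0=\lceil\{\log(eN/B)/\log(1/\gamma)\}^{1/2}\rceil$. For $k\ge k_0$,

$$u_{k+1}/u_k\le\gamma^2(N/B)^{1/k^2}\le\gamma.$$

Hence $u_k\le\Psi\gamma^{(k-k_0)_+}$ for every $k$. The sum is at most $k_0^{5/2}\Psi^{1/2}$ times a constant depending only on $\gamma$. Squaring gives the upper bound. ∎
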